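# Spurious Local Minima in Kernel Dimensionality Reduction: A Characterization of the Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which predictor distributions the contrast function of kernel dimensionality reduction is free of spurious local minima. Call a predictor with a density *benign* if, for every binary response with an effective subspace of the prescribed dimension, each local minimum of the unregularized population contrast is global. We show that a predictor with i.i.d. coordinates is benign if and only if it is Gaussian. For every other such predictor there is a response, with an analytic but rapidly oscillating link, that has arbitrarily many local minima. These explain almost none of its variance, while the effective subspace explains almost all of it. The same holds for every elliptical predictor that is not a normal scale mixture. In contrast, every multivariate Student predictor is benign. These results hold for all ambient and reduced dimensions. The spurious minima persist in the empirical contrast when the regularization is small and the sample is large. We also give a single-index example in which annealing the kernel width does not help continuous descent.

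## 1 Introduction

In supervised dimensionality reduction one observes a predictor $X\in\mathbb R^m$ and a response $Y$. One seeks an $r$-dimensional *effective subspace* $S_0$, meaning that $Y$ and $X$ are conditionally independent given the projection $\Pi_{S_0}X$. Sliced inverse regression and related methods rely on conditions such as ellipticity of $X$ [3]. The kernel dimensionality reduction (KDR) of Fukumizu, Bach and Jordan [1, 2] dispenses with these conditions, because the effective subspaces are exactly the global minimizers of a conditional covariance operator.

The minimization is not convex. In [1] it is carried out by gradient descent, and the kernel width is annealed in the expectation that wider kernels give fewer local optima. It is natural to ask whether the characterization of global minimizers extends to local ones, and how much freedom in the distribution of $X$ would remain if it did.

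The closest earlier result is due to Bietti, Bruna and Pillaud-Vivien [4]. For Gaussian $X$, with the link fitted nonparametrically, they establish global convergence of the population gradient flow over subspaces. Zweig, Pillaud-Vivien and Bruna [5] treat single-index models with a known link and spherical or nearly Gaussian predictors. Their guarantees need further conditions, and the oscillation of Gegenbauer polynomials appears there as an obstacle. Auer, Herbster and Warmuth [6] obtain many local minima for a single neuron by designing the inputs. Ruan, Liu and Jordan [7] study how the kernel affects stationary points in variable selection. To our knowledge, no converse to the Gaussian result was known, nor any non-Gaussian density for which spurious minima are absent for every link.

In this paper we provide both. Among predictors with i.i.d. coordinates and a density, only the Gaussian is free of spurious minima of the unregularized population contrast for all binary responses. No smoothness or moment condition is needed. Among elliptical densities, only normal scale mixtures can have this property, and all Student densities do. The negative results rest on one observation: near the effective subspace, an oscillating link makes the contrast reproduce the diffraction pattern of a section of the density. For two i.i.d. coordinates this pattern is the square of a normalized Wigner function, so Hudson's theorem [8] from quantum mechanics applies. The positive result comes from a flux identity for the extension problem of Caffarelli and Silvestre [9].

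## 2 Local minima of the KDR contrast function

### 2.1 The contrast function and its traps

Throughout, $1\le r<m$, $q=m-r$, and $X$ has a density $p$. Let $\mathcal G$ be the Grassmannian of $r$-dimensional subspaces. We write $E_S$ for conditional expectation given $\Pi_SX$, and $\|\cdot\|$ for the $L^2$ norm.

Use a Gaussian kernel for $\Pi_SX$, and a bounded kernel with separable reproducing kernel Hilbert space for $Y$. The conditional covariance operator $\Sigma_S$ of $Y$ given $\Pi_SX$ satisfies $\langle h,\Sigma_Sh\rangle=E\,\mathrm{Var}[h(Y)\mid\Pi_SX]$ [2, Propositions 3 and 5]. If $S_0$ is effective and $g(\Pi_{S_0}X)=E[h(Y)\mid X]$, this reads

$$\langle h,\Sigma_Sh\rangle=\mathrm{Var}\,h(Y)-F_g(S),\qquad F_g(S):=\mathrm{Var}\big(E_S\,g(\Pi_{S_0}X)\big).\tag{1}$$

For $Y\in\{-1,1\}$ we take $h(y)=y$ and call $g$ the *link*. It can be any measurable function with $|g|\le1$. In this case $\Sigma_S=(1-F_g(S)/\mathrm{Var}\,Y)\,\Sigma_{YY}$, where $\Sigma_{YY}$ has rank one. Minimizing the trace, the largest eigenvalue, or the determinant on the range of $\Sigma_{YY}$ therefore amounts to **maximizing $F_g$**. We have $F_g(S)\le F_g(S_0)$, with equality exactly when $S$ is effective. Since $E_S$ is a contraction,

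$$\big|F_g(S)^{1/2}-F_{\tilde g}(S)^{1/2}\big|\le\|g-\tilde g\|.\tag{2}$$

**Lemma 1.** *For every square-integrable $h$, the map $S\mapsto E_Sh(X)$ is continuous in $L^2$.*

*Proof.* We may assume $|h|\le1$. Let $S_n\to S$, and choose orthogonal matrices $O_n\to I$ with $O_nS=S_n$. Let $\alpha_n$ and $\beta_n$ be the functions on $S$ obtained by integrating $p\circ O_n$ and $(hp)\circ O_n$ along $S^\perp$. They converge in $L^1$, and $\|E_{S_n}h\|^2=\int|\beta_n|^2/\alpha_n$. The function $|\beta|^2/\alpha$ is Lipschitz on the cone $|\beta|\le\alpha$, so $\|E_{S_n}h\|\to\|E_Sh\|$.

Applied to $h-E_Sh$, this gives $E_{S_n}(h-E_Sh)\to0$. Next approximate $E_Sh$ by $\psi(\Pi_SX)$, with $\psi$ bounded and continuous on $\mathbb R^m$. Since $\psi(\Pi_{S_n}X)\to\psi(\Pi_SX)$ in $L^2$, we obtain $E_{S_n}E_Sh\to E_Sh$. ∎

In particular $F_g$ is continuous. We call $X$ *benign* (in dimension $r$) if, for every $S_0$ and every link, each local maximum of $F_g$ is global. A *trap* is a compact set $D\subset\mathcal G$ with

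$$\max_{\partial D}F_g<\max_DF_g<F_g(S_0).\tag{3}$$

A trap contains a non-global local maximum, and it survives uniformly small perturbations of $F_g$. Both notions are invariant under invertible affine maps of $X$, since such a map permutes the $\sigma$-fields generated by the projections through a homeomorphism of $\mathcal G$.

### 2.2 Conditional characteristic functions and traps

Write $X=(U,V)\in\mathbb R^r\times\mathbb R^q$ and $S_0=\mathbb R^r\times\{0\}$. For an $r\times q$ matrix $M$, let $S(M)$ be the row space of $(I_r,M)$. This is a chart of $\mathcal G$ around $S_0$, and $E_M:=E_{S(M)}$ is conditional expectation given $U+MV$. Define

$$\varphi_u(\xi)=E[e^{i\xi\cdot V}\mid U=u].$$

Almost surely $\varphi_U$ lies in $C_0(\mathbb R^q)$, the space of continuous functions vanishing at infinity.

**Lemma 2.** *Let $g_N(u)=a_0(u)+\sum_\omega a_\omega(u)e^{iN\omega\cdot u}$ be real, where the sum is over finitely many distinct nonzero $\omega\in\mathbb R^r$ and the coefficients are bounded and measurable. Let $N\to\infty$.*

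*(i) Uniformly for bounded $M$,*

$$F_{g_N}\big(S(M/N)\big)\to\mathrm{Var}\,a_0(U)+\sum_\omega E\big[|a_\omega(U)|^2\,|\varphi_U(M^T\omega)|^2\big].$$

*(ii) $F_{g_N}(S(M))\to F_{a_0}(S(M))$ uniformly on any compact set of matrices on which no $M^T\omega$ vanishes.*

*Proof.* (i) Put $h_{\omega,M}=a_\omega(U)e^{-i\omega^TMV}$. Taking out a function of $U+MV/N$ gives

$$E_{M/N}\big[a_\omega(U)e^{iN\omega\cdot U}\big]=e^{iN\omega\cdot U+i\omega^TMV}\,E_{M/N}h_{\omega,M}.$$

For $M$ in a compact set, the $h_{\omega,M}$ form a compact subset of $L^2$. By Lemma 1 we may therefore replace $E_{M/N}$ on the right by $E_0$, with a uniformly vanishing error. Including $\omega=0$ in the sum, we get

$$E_{M/N}\,g_N(U)=\sum_\omega e^{iN\omega\cdot U}b_{\omega,M}+o(1),\qquad b_{\omega,M}=e^{i\omega^TMV}a_\omega(U)\varphi_U(-M^T\omega).$$

The functions $b_{\omega,M}\overline{b_{\omega',M}}\,p$ range over compact subsets of $L^1$. By the Riemann–Lebesgue lemma, the cross terms in the squared norm vanish uniformly, and $Eg_N(U)\to Ea_0(U)$. This proves (i).

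(ii) The $L^1$ norm of $E_M[a_\omega(U)e^{iN\omega\cdot U}]$ equals

$$\int\Big|\int f_M(w,v)\,e^{-iN\omega^TMv}\,dv\Big|\,dw,\qquad f_M(w,v)=a_\omega(w-Mv)\,p(w-Mv,v).$$

For a fixed $f\in L^1$, such an expression tends to zero as the frequency tends to infinity, by Riemann–Lebesgue and dominated convergence. The convergence is uniform over the $L^1$-compact family $\{f_M\}$, and $|M^T\omega|$ is bounded away from zero. The conditional expectations are uniformly bounded, so they also tend to zero uniformly in $L^2$. ∎

A *side lobe* of a real function $\Phi\in C_0(\mathbb R^q)$ is a compact set $L\not\ni0$ with $\max_L\Phi>\max_{\partial L}\Phi$.

**Theorem 3.** *Suppose that $|\varphi_U|^2$ has a side lobe with positive probability. For every $K\ge1$ and $\delta\in(0,1/2)$ there is a binary response with a real-analytic link $g$ such that:*

- *$S_0$ is the only effective subspace in $\mathcal G$, and $F_g(S_0)>1-\delta$;*
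- *there are $K$ disjoint traps, on each of which $F_g<\delta$.*

*The traps can be placed in any given neighborhood of $S_0$.*

*Proof.* The functions with a side lobe form an open subset of the separable space $C_0$. This subset therefore contains a point $\Phi$ in the support of the law of $|\varphi_U|^2$. Let $L$ be a side lobe of $\Phi$. Let $A$ be the set of $u$ for which $|\varphi_u|^2$ is uniformly closer to $\Phi$ than one third of $\max_L\Phi-\max_{\partial L}\Phi$. Then $P(U\in A)>0$, and $L$ is a side lobe of

$$\Psi(\xi)=E\big[1_A(U)\,|\varphi_U(\xi)|^2\big].$$

Choose $\eta>0$ with $\eta^2<\delta$ and $(1-\eta)^3>1-\delta$, and set $c=\eta/(Kr)$. Let $L^r$ be the set of matrices whose rows $M_1,\dots,M_r$ all lie in $L$. Starting from $g_0=0$, define for $j\le K$

$$g_j(u)=g_{j-1}(u)+c\,1_A(u)\sum_{i=1}^r\cos(N_ju_i),\qquad D_j=\{S(M/N_j):M\in L^r\}.$$

By Lemma 2(i), as $N_j\to\infty$,

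$$F_{g_j}\big(S(M/N_j)\big)\to\mathrm{Var}\,g_{j-1}(U)+\frac{c^2}{2}\sum_{i=1}^r\Psi(M_i)$$

uniformly on $L^r$. A boundary point of $L^r$ has a row in $\partial L$. Hence the first inequality of (3) holds for $g_j$ on $D_j$ once $N_j$ is large.

The matrices defining $D_1,\dots,D_{j-1}$ have no zero row. By Lemma 2(ii), the strict inequalities already obtained on those sets persist for large $N_j$. Those sets are compact and miss $S_0$, whereas $D_j$ shrinks to $S_0$. We can thus keep all the sets disjoint and inside the given neighborhood.

We have $|g_K|\le\eta$, so $F_{g_K}\le\eta^2$. Let $s$ be a real trigonometric polynomial with mean zero, $|s|\le1$, and mean square at least $1-\eta$. A Fejér mean of the square wave will do. Put

$$g(u)=g_K(u)+(1-\eta)\,s(Nu_1),$$

so that $|g|\le1$. As $N\to\infty$, Lemma 2(ii) gives $F_g\to F_{g_K}$ uniformly on every $D_j$. Lemma 2(i) with $M=0$ gives $\lim F_g(S_0)\ge(1-\eta)^3$. All the required inequalities therefore hold for large $N$.

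Finally, truncate $g$ to a large ball and convolve it with a narrow Gaussian density. By (2) the inequalities persist. The new link is real-analytic, is not identically zero, and vanishes at infinity.

Suppose $S$ is effective and $0\ne z\in S^\perp$. Then $g(U)$ is almost surely a function of $\Pi_SX$. By Fubini's theorem there is a family of lines parallel to $z$, of positive measure, on each of which $(u,v)\mapsto g(u)$ is constant on a set of positive length. By analyticity its derivative along $z$ vanishes on these lines, and hence everywhere. Since $g$ is nonzero and vanishes at infinity, the $u$-component of $z$ is zero. Thus $S=S_0$. ∎

### 2.3 Independent and elliptical predictors

We will use the following observation twice. If a real characteristic function $\psi\in C_0$ has minimum $-c<0$, then $\{\psi\le-c/2\}$ is a side lobe of $\psi^2$.

**Theorem 4.** *Suppose that $X_1$, $X_2$ and $(X_3,\dots,X_m)$ are independent, that $X_1$ is not Gaussian, and that $X_2$ is either Gaussian or distributed as $X_1$. Then for every $1\le r<m$ the conclusion of Theorem 3 holds for some $S_0\in\mathcal G$.*

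*Proof.* We use Hudson's argument [8], written so that it needs only an integrable density. The entire function

$$B(z)=E\exp(zX_1-X_1^2/2)$$

satisfies $|B(z)|\le e^{|z|^2/2}$. If it had no zero, Hadamard's factorization theorem would make it the exponential of a quadratic. The density of $X_1$ multiplied by $e^{-x^2/2}$ would then be proportional to a normal density, and $X_1$ would be Gaussian. Hence $B(a+ib)=0$ for some real $a,b$. Since $B$ is positive on the real line, we may take $b>0$.

Suppose first that $X_2$ is distributed as $X_1$. Put $U_1=(X_1+X_2)/2$, $V_1=(X_1-X_2)/2$, and $\psi_u(\tau)=E[e^{i\tau V_1}\mid U_1=u]$. Exchangeability makes $\psi_u$ real. For an independent $T\sim N(0,2)$ we have $e^{-v^2}=Ee^{iTv}$, and so

$$0=B(a+ib)B(a-ib)=E\,e^{2aU_1-U_1^2+2ibV_1-V_1^2}=E\big[e^{2aU_1-U_1^2}\,\psi_{U_1}(2b+T)\big].$$

If $\psi_{U_1}\ge0$ almost surely, the last expectation would be positive, because $\psi_u$ is continuous and $\psi_u(0)=1$. Thus with positive probability $\psi_{U_1}$ takes a negative value, and then $|\psi_{U_1}|^2$ has a side lobe.

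Suppose instead that $X_2$ is Gaussian, and standardize it. Put $U_1=X_1+X_2$ and $V_1=X_1$. Then $\psi_u(\tau)=B(u+i\tau)/B(u)$. The function $\psi_a$ has an isolated zero at $b$ and vanishes at infinity, so $[b,b']$ is a side lobe of $|\psi_a|^2$ for large $b'$. The map $u\mapsto\psi_u$ is continuous into $C_0$, and $U_1$ has full support. Again $|\psi_{U_1}|^2$ has a side lobe with positive probability.

In either case use the linear coordinates $U=(U_1,X_3,\dots,X_{r+1})$ and $V=(V_1,X_{r+2},\dots,X_m)$. By independence, $\varphi_u(\xi)=\psi_{u_1}(\xi_1)\chi_u(\xi_2,\dots,\xi_q)$, where $\chi_u$ is the characteristic function of a density. This factor is absent if $q=1$. The product of a side lobe of $|\psi_{u_1}|^2$ with a sufficiently large centered ball is a side lobe of $|\varphi_u|^2$, so Theorem 3 applies. ∎

An elliptical predictor is an affine image of one with density $f(|x|^2)$. It is a *normal scale mixture* if the latter has the law of $RZ$, where $Z$ is standard normal and $R>0$ is independent of $Z$.

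**Theorem 5.** *Let $X$ be elliptical but not a normal scale mixture. Then for every $1\le r<m$ the conclusion of Theorem 3 holds. If $r=1$, then for any neighborhood of $S_0$ the link can also be chosen so that $F_g$ fails to be nondecreasing along every continuous path from outside that neighborhood to $S_0$.*

*Proof.* Assume $p(x)=f(|x|^2)$, so that $\varphi_u$ is real. It suffices to show that $\varphi_U$ takes a negative value with positive probability. Suppose it does not. Then for almost every $t>0$, the function $v\mapsto f(t+|v|^2)$ is integrable and has a nonnegative Fourier transform. We deduce that $f$ is completely monotone, in the spirit of Schoenberg [10].

Let $f_\eta(t)=\int f(t+t')k_\eta(t')\,dt'$, where $k_\eta$ is a smooth probability density supported in $[0,\eta]$. For every $t>0$, the function $v\mapsto f_\eta(t+|v|^2)$ is smooth and integrable and has a nonnegative Fourier transform. It is therefore positive definite, and so is its restriction to a line. The even derivatives of a smooth positive definite function alternate in sign at zero, which gives

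$$0\le(-1)^j\frac{d^{2j}}{ds^{2j}}f_\eta(t+s^2)\Big|_{s=0}=(-1)^j\frac{(2j)!}{j!}\,f_\eta^{(j)}(t).$$

Letting $\eta\to0$ shows that $(-1)^jf^{(j)}\ge0$ as a distribution on $(0,\infty)$, for all $j$. Hence $f$ agrees almost everywhere with a completely monotone function. By Bernstein's theorem, $f(t)=\int e^{-st}\mu(ds)$ for a positive measure $\mu$, and integrability excludes an atom at zero. So $X$ is a normal scale mixture, a contradiction.

For $r=1$, $F_g$ depends only on the angle between $S$ and $S_0$. Place a trap inside a small angular ball around $S_0$, and move from its maximizer straight towards $S_0$ until the boundary of the trap is reached. This gives small angles $\theta'<\theta$ with $F_g(\theta')<F_g(\theta)$. Every path from outside the ball to $S_0$ passes through the angle $\theta$ and later through $\theta'$. ∎

### 2.4 Gaussian and Student predictors

A Student predictor with $\nu>0$ degrees of freedom is an invertible affine image of one with density proportional to $(1+|x|^2)^{-(\nu+m)/2}$. The Gaussian case of the next theorem is essentially in [4], and is included for completeness.

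**Theorem 6.** *Let $X$ be Gaussian or Student, and let $S_0,S_1\in\mathcal G$. There is a continuous path $(S_t)_{0\le t\le1}$ between them such that, for every bounded measurable $g$ on $S_0$, the function $t\mapsto F_g(S_t)$ is either constant or strictly decreasing.*

*In particular $X$ is benign. For any response with effective subspace $S_0$, binary or not, $\Sigma_{S_t}$ is nondecreasing in $t$ in the operator order, and every local minimum of $\mathrm{Tr}\,\Sigma_S$ is global.*

*Proof.* Take $X$ spherical. Conditionally on its projection onto $S_0\cap S_1$, the rest of $X$ is again spherical Gaussian, or a scalar multiple of a spherical Student vector. We keep $S_0\cap S_1$ inside every $S_t$ and condition on that projection. An average of functions that are each constant or strictly decreasing has the same property. It therefore suffices to treat the second moment $Q(t)=\|E_{S_t}g\|^2$ when $S_0\cap S_1=\{0\}$. The mean of $E_{S_t}g$ does not depend on $t$.

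Principal angles give orthonormal vectors $b_1,\dots,b_r,n_1,\dots,n_r$ and numbers $s_i\in(0,1]$ such that

$$S_t=\mathrm{span}\{c_ib_i+ts_in_i:i\le r\},\qquad c_i=c_i(t)=\sqrt{1-t^2s_i^2},$$

has the required endpoints. Put $U_i=b_i\cdot X$, $W_i=(c_ib_i+ts_in_i)\cdot X$, and $W_i'=(ts_ib_i-c_in_i)\cdot X$. Then $U_i=c_iW_i+ts_iW_i'$.

For Gaussian $X$, Mehler's formula gives $Q(t)=\sum_\alpha\hat g_\alpha^2\prod_ic_i^{2\alpha_i}$, where $\hat g_\alpha$ are the Hermite coefficients of $g$. The claim follows.

For Student $X$, put $\kappa=\nu+r$. Then $W$ has density $C_\kappa(1+|w|^2)^{-\kappa/2}$. Moreover $W'=\sqrt{1+|W|^2}\,\Xi$, where $\Xi$ is independent of $W$ and has density proportional to $(1+|\xi|^2)^{-(\kappa+r)/2}$. Writing $\circ$ for the coordinatewise product, we get

$$E[g(U)\mid W]=G\big(c\circ W,\ t\sqrt{1+|W|^2}\big),\qquad G(x,y):=E\,g(x+y\,s\circ\Xi).$$

The function $G$ is the convolution of $g$ with a constant multiple of

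$$y^\kappa\Big(y^2+\sum_ix_i^2/s_i^2\Big)^{-(\kappa+r)/2}.$$

Up to scaling of the coordinates, this is the Poisson kernel of [9], used here for any $\kappa>0$. From this expression, $G$ is bounded and real-analytic on $y>0$, and $|\nabla G|\le C/y$. Differentiating the kernel gives

$$\sum_is_i^2\,\partial_i^2G+\partial_y^2G+\frac{1-\kappa}{y}\,\partial_yG=0.$$

The vector field $\mathbf Z=y^{1-\kappa}\big(s_1^2\partial_1(G^2),\dots,s_r^2\partial_r(G^2),\partial_y(G^2)\big)$ consequently satisfies

$$\mathrm{div}\,\mathbf Z=2y^{1-\kappa}\Big(\sum_is_i^2(\partial_iG)^2+(\partial_yG)^2\Big)\ge0.\tag{4}$$

Fix $0<t<1$. The point at which $G$ is evaluated lies on the hyperboloid

$$y=H(x):=t\Big(1+\sum_ix_i^2/c_i^2\Big)^{1/2}.$$

For fixed $W$, its velocity as $t$ varies is

$$\dot y=H/t,\qquad\dot x_i=-ts_i^2W_i/c_i=-(H/t)\,s_i^2\,\partial_iH.$$

The density of $x=c\circ W$ is $C_\kappa(H/t)^{-\kappa}/\prod_ic_i$. The bound $|\nabla G|\le C/y$ permits differentiation under the expectation, and we obtain

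$$Q'(t)=\frac{C_\kappa t^{\kappa-1}}{\prod_ic_i}\int\Big(\mathbf Z_y-\sum_i\mathbf Z_i\,\partial_iH\Big)(x,H(x))\,dx.$$

The integral is the upward flux of $\mathbf Z$ through the hyperboloid. Apply the divergence theorem to the bounded region $\{H(x)<y<R\}$. Its top has area $O(R^r)$, and $|\mathbf Z|=O(R^{-\kappa})$ there, so the flux through the top is $O(R^{-\nu})$. Letting $R\to\infty$ gives

$$Q'(t)=-\frac{C_\kappa t^{\kappa-1}}{\prod_ic_i}\int_{y>H(x)}\mathrm{div}\,\mathbf Z\;dx\,dy.\tag{5}$$

By (4), this is negative unless $G$ is constant above the hyperboloid. In that case $G$ is constant everywhere by analyticity, and so is $Q$. Lemma 1 supplies continuity at $t=0$ and $t=1$.

The statements about $\Sigma_S$ follow from (1), summing over an orthonormal basis for the trace. ∎

**Corollary 7.** *Fix any $1\le r<m$, and let $X$ have a density. Suppose that either*

*(a) the coordinates of $X$ are i.i.d., or*

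*(b) $X$ is elliptical, with finite fourth moments and marginal kurtosis at most $3$.*

*Then $X$ is benign if and only if it is Gaussian.*

*Proof.* Combine Theorems 4–6. For (b), a scale mixture $RZ$ has marginal kurtosis $3ER^4/(ER^2)^2$, which exceeds $3$ unless $R$ is constant. ∎

## 3 Examples

The synthetic experiment in [1] uses the uniform distribution on a cube. In that case

$$|\varphi_u(\xi)|^2=\prod_j\frac{\sin^2(\xi_j/2)}{(\xi_j/2)^2},$$

so Theorem 3 applies directly to the coordinate subspaces.

Traps are also generic: the densities that admit one form an open dense subset of all densities, in the $L^1$ metric. For openness, fix the link. The Lipschitz estimate in Lemma 1 shows that $F_g$ depends continuously on $p$, uniformly over $\mathcal G$. For density, take a set of $u$ of small positive probability and replace the conditional law of $V$ on that set by the uniform law on a cube. Theorem 3 then applies.

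The next example includes the contaminated normal distribution. It shows that being a scale mixture is not sufficient, and that a trap can lie as far as possible from the effective subspace.

**Proposition 8.** *Let $r=1$ and $X=RZ$, where $R$ takes $J$ distinct positive values with $2\le J<\infty$. For some link, a band of directions around $S_0^\perp$ is a trap.*

*Proof.* Let the values be $R_1<\dots<R_J$, with probabilities $\pi_j$. Let $\gamma_j$ be the $N(0,R_j^2)$ density, and put $\gamma=\sum_j\pi_j\gamma_j$ and $h_j(t)=(t^2/R_j^2-1)/\sqrt2$. The $2J$ even functions $\gamma_j$ and $h_j\gamma_j$ are linearly independent. Hence there is an even link with

$$\int g\gamma_J=c>0,\qquad\int gh_J\gamma_J=-c,$$

whose integrals against the other $2J-2$ functions vanish.

Let $\rho$ be the cosine of the angle between $S$ and $S_0$. Applying Mehler's formula in each mixture component gives

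$$E_Sg=c\,\frac{\pi_J\gamma_J}{\gamma}\,(1-\rho^2h_J)+O(\rho^4)\quad\text{in }L^2(\gamma).$$

Therefore

$$F_g(\rho)=F_g(0)-2c^2\pi_J^2\rho^2\int\frac{\gamma_J}{\gamma}\,h_J\gamma_J+O(\rho^4).$$

Both $\gamma_J/\gamma$ and $h_J$ are strictly increasing in $|t|$, and $\int h_J\gamma_J=0$. The integral is thus positive, and $\rho=0$ is a strict local maximum in $\rho$. Its value is below $F_g(S_0)$, because $g$ is not constant and $X$ has a positive density. ∎

## 4 Extension to finite samples and annealing

We now turn to the contrast that is minimized in [1], the kernel generalized variance of Eq. (18) there. Let $\sigma$ be the kernel width and $\varepsilon=n\lambda$ the regularization constant. For a binary response, the centered Gram matrix of $Y$ is a multiple of $\tilde y\tilde y^T$, where $\tilde y$ is the centered label vector. With $K_S$ the centered Gram matrix of the projected predictors, the contrast equals

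$$1-\beta_n\hat F(S),\qquad\hat F(S)=\frac1n\big|K_S(K_S+n\lambda I)^{-1}\tilde y\big|^2.$$

Here $\beta_n$ does not depend on $S$, and it is positive once both labels have occurred.

The quantity $\hat F(S)$ is the empirical variance of a kernel ridge fit. For fixed $\sigma,\lambda>0$ it converges almost surely, uniformly in $S$, to

$$F^{\sigma,\lambda}_g(S)=\big\|T_S(T_S+\lambda)^{-1}E_S(Y-EY)\big\|^2,\tag{6}$$

where $T_S$ is the integral operator of the centered kernel on mean-zero functions of $\Pi_SX$. Indeed, the empirical covariance operators converge uniformly over orthonormal $m\times r$ matrices, by the strong law in a separable Banach space of continuous functions. The ridge variance is a locally Lipschitz function of these operators.

The operator $T_S$ is positive, and it is injective because the Gaussian kernel is probability-determining [1, Theorem 4]. Hence $F_g^{\sigma,\lambda}(S)$ increases to $F_g(S)$ as $\lambda\downarrow0$.

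**Corollary 9.** *Let $D$ be a trap and let $\sigma>0$. For each sufficiently small $\lambda>0$, almost surely for all large $n$, the empirical kernel generalized variance has a non-global local minimum in $D$.*

*Proof.* Let $S^*$ maximize $F_g$ on $D$. For small $\lambda$ we have $F_g^{\sigma,\lambda}(S^*)>\max_{\partial D}F_g$ and $F_g^{\sigma,\lambda}(S_0)>\max_DF_g$. Since $F_g^{\sigma,\lambda}\le F_g$, the inequalities (3) hold for $F_g^{\sigma,\lambda}$. Uniform convergence transfers them to $\hat F$. ∎

One might still hope to avoid the traps by starting with a wide kernel. Our last result shows that this can fail for every schedule. Given $(\sigma_1,\lambda_1),\dots,(\sigma_J,\lambda_J)$, an *annealed descent path* is a continuous path made of $J$ consecutive pieces. Along the $j$th piece, the empirical contrast with parameters $(\sigma_j,\lambda_j)$ does not increase.

**Theorem 10.** *Let $r=1$ and $p(x)\propto(1-|x|^2)^\alpha$ on the unit ball, with $\alpha\ge0$. Let $P_k$ be the Gegenbauer polynomial of degree $k\ge2$ and index $\alpha+m/2$, normalized by $P_k(1)=1$, and let $z_k$ be its largest zero. Let $Y$ be binary with $E[Y\mid X]=P_k(b\cdot X)$, where $|b|=1$. Then for all $\sigma,\lambda>0$ and all unit vectors $w$,*

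$$F_g^{\sigma,\lambda}(w)=c(\sigma,\lambda)\,P_k(b\cdot w)^2,\qquad c(\sigma,\lambda)>0.\tag{7}$$

*Fix a finite schedule, and a starting point $w_0$ with $|b\cdot w_0|<z_k$ and $P_k(b\cdot w_0)\ne0$. Almost surely for all large $n$, every annealed descent path from $w_0$ stays in $\{|b\cdot w|<z_k\}$.*

*Proof.* The link is admissible because $|P_k|\le1$ on $[-1,1]$. We use the classical identity (see [11])

$$E[P_k(b\cdot X)\mid w\cdot X=t]=P_k(\rho)P_k(t),\qquad\rho=b\cdot w.$$

To verify it, note that given $w\cdot X=t$, the variable $b\cdot X$ has the law of $\rho t+\sqrt{1-\rho^2}\sqrt{1-t^2}\,\xi$, where $\xi$ is symmetric and its law does not depend on $t$. The conditional expectation operator therefore does not raise the degree of a polynomial. It is self-adjoint because $(b\cdot X,w\cdot X)$ is exchangeable. So the orthogonal polynomials $P_k$ are eigenfunctions, and setting $t=1$ identifies the eigenvalue.

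The law of $w\cdot X$ does not depend on $w$, and hence neither does the operator in (6). This gives (7).

Let $e_n$ be the largest uniform distance, over the $J$ stages, between $\hat F/c(\sigma_j,\lambda_j)$ and $P_k(b\cdot w)^2$. Then $e_n\to0$ almost surely. Along an annealed descent path,

$$P_k(b\cdot w)^2\ge P_k(b\cdot w_0)^2-2Je_n,$$

which is positive for large $n$. The path therefore cannot reach $|b\cdot w|=z_k$. ∎

By (7), the population contrast has the same local optima at every kernel width. Since $z_k\to1$ as $k\to\infty$, the fraction of starting points that fail can be made arbitrarily close to one. The case $\alpha=0$ is the uniform distribution on the ball. As $\alpha\to\infty$, the rescaled predictor tends to a Gaussian in total variation.

## 5 Conclusion

We have shown that the characterization of effective subspaces as global minimizers of the KDR contrast extends to local minimizers only for special predictors. Among densities with i.i.d. coordinates it extends exactly for the Gaussian. Among elliptical densities it requires a normal scale mixture, and it holds for the whole Student family. A guarantee against spurious minima that covers all links must therefore restrict the marginal distribution, and ellipticity alone is not enough.

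The results have some limits. The links in Theorem 3 oscillate rapidly, and their traps are close to $S_0$ in angle although they explain almost none of the response. Theorem 6 concerns the unregularized population contrast. Theorem 10 concerns continuous descent, so it does not cover a line search that jumps over a barrier. We leave open which other scale mixtures are benign, and whether Corollary 7(a) holds for independent coordinates with arbitrary different laws.
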